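# Sensing at No Rate Loss in Memoryless ISAC Systems with Strictly Causal Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In integrated sensing and communications (ISAC), a transmitter can forward its sensor readings and feedback to a sensing receiver through the waveform that serves a communication user. We ask which observations can be forwarded while the user keeps its full capacity. We consider finite-alphabet memoryless broadcast channels, not necessarily degraded, with strictly causal observations and a sensing receiver that either knows the waveform or must decode the message. If the capacity-achieving input letters have distinct output distributions at the user, the answer is the Gács–Körner common part of the transmitter's and the user's observations given the input. The least distortion at full rate is a Wyner–Ziv function of this common part. For a radar that knows the waveform, it is evaluated at the user's input equivocation. We also determine the entire capacity-distortion function when the input and the user's output determine the transmitter's observation. Finally, we solve a scalar Gaussian model in which the transmitter knows the past states, the sensing receiver has the smaller noise, and the user has a noisy measurement of the state. There, it is optimal to send the state uncoded after rotations selected by the message.

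## I. Introduction

### A. Background and Related Works

An ISAC system uses one signal to deliver data and to learn about its environment. If the transmitter has observations of its own, that signal can also report them to the sensing receiver. The resulting capacity-distortion (C-D) trade-off is known for point-to-point channels with causal or strictly causal state information [2], [3], and for degraded broadcast channels whose stronger receiver estimates the state [4]. Models without transmitter side information are studied in [5], [6].

Li, Andrei, Djuhera, Mönich and Boche [1] unified several of these models. They allow noisy side information at the transmitter (SI-T) and feedback, and they represent a radar as a receiver that knows the waveform. For one radar and one user, they give a superposition-coding formula for the C-D function [1, Prop. 4]. It assumes that the user sends no feedback and that its output is independent of the SI-T given the input. In that formula the sensor report interferes with the user's data.

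These assumptions fail when the sensed object also affects the user's channel, or when the user returns channel measurements. The user then knows part of what is being reported. This raises a question that, to our knowledge, has not been studied: *which observations can the transmitter forward at no cost to the user, and how much of them?*

Several of our tools come from earlier work. Receiver side information is known to reduce the cost of broadcasting [8], [10], and our discrete inner bound is a block Markov version of the common description scheme in [8], [9]. The auxiliary variables of our outer bound adapt those used for secure source coding in [11]. In our setting the source is produced by the channel and depends on adaptively chosen inputs. Common parts [13] appear in the ISAC work [7] for another purpose, namely distributed compression by two helpers. Uncoded transmission is optimal in other broadcast and secrecy problems [12], [18], and our Gaussian converse uses the entropy power method of [16].

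### B. Contributions

The SI-T is strictly causal throughout. In items 1)–3), alphabets are finite and the sensing receiver knows the waveform or must decode the message.

1. We prove a single-letter outer bound that allows feedback from both receivers and needs no degradedness (Theorem 1).
2. We determine the least distortion at full capacity, provided that capacity-achieving letters have distinct output distributions at the user (Theorem 2).
3. We determine the entire C-D function when the input and the user's output determine the transmitter's observation (Theorem 3). This covers every bistatic radar system whose transmitter observes only the user's feedback.
4. We solve a scalar Gaussian model with perfect SI-T, no feedback, smaller noise at the sensing receiver, and state information of arbitrary quality at the user (Theorem 4).

We also show that, for a monostatic radar, the independence hypothesis of [1, Prop. 4] is not sufficient unless it also covers the echo.

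### C. Paper Structure

Section II fixes notation. Sections III and IV treat the discrete and Gaussian channels. Section V gives examples and Section VI concludes. The longer proofs are in the appendices.

## II. Notation and Preliminaries

Logarithms are natural, $A_i^n=(A_i,\dots,A_n)$, $A^n=A_1^n$, and $A-B-C$ denotes a Markov chain. We use typicality and the covering, conditional typicality, joint typicality and support lemmas as in [15].

For a state $S$ and a distortion function $d:\mathcal S\times\hat{\mathcal S}\to[0,d_{\max}]$, write
$$d^*(A)=\min_h \mathbb E[d(S,h(A))].$$
On finite alphabets this is continuous in $P_{SA}$.

**Lemma 1** ([1], [2]). *We have $d^*(A,B)\le d^*(A)$, with equality if $S-A-B$.*

**Definition 1.** Let $P_{TZ|X}$ be a channel on finite alphabets. For each $x$, form the bipartite graph that joins $t$ to $z$ when $P_{TZ|X}(t,z|x)>0$. The *common part* of $T$ and $Z$ given $X$ is the label $K$ of the connected component, in the graph of $X$, that contains the edge $(T,Z)$.

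Thus $K$ is a function of $(X,T)$ and also of $(X,Z)$. The next lemma is the standard double Markov property [14].

**Lemma 2.** *If $V-(X,T)-Z$ and $V-(X,Z)-T$, then $P_{V|XT}=P_{V|XK}$.*

*Proof.* If $(x,t,z)$ has positive probability, both $P_{V|XT}(\cdot|x,t)$ and $P_{V|XZ}(\cdot|x,z)$ equal $P_{V|XTZ}(\cdot|x,t,z)$. These distributions agree across every edge, and hence on every component. ∎

**Lemma 3** (Conditional entropy power inequality [15]). *If $N^n$ is i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $(A^n,B)$, then*
$$e^{\frac2n h(A^n+N^n|B)}\ge e^{\frac2n h(A^n|B)}+2\pi e\sigma^2 .$$

## III. Discrete Broadcast Channel

### A. Channel Model

We use the broadcast model of [1] with finite alphabets and one message $M$, uniform on $\mathcal M$. The pairs $(S_i,S_{T,i})$ of state and SI-T are i.i.d. The outputs are generated by a memoryless channel $P_{Z_1Z_2|XS}$ and include any receiver side information. After time $i$ the transmitter observes
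$$T_i=\big(S_{T,i},\,\phi_1(Z_{1,i}),\,\phi_2(Z_{2,i})\big),$$
where the feedback functions $\phi_1,\phi_2$ are fixed and may be constant. It sends $X_i=f_i(M,T^{i-1})$.

Decoder 2, the *user*, decodes $M$ from $Z_2^n$. Decoder 1 forms an estimate $\hat S^n$ from $Z_1^n$ and operates in one of two modes.

- **Radar mode:** $Z_1=(X,Y_1)$, and decoder 1 need not decode $M$. As in [1], the radar is monostatic if $\phi_1(Z_1)=Y_1$ and bistatic if $\phi_1$ is constant.
- **Joint mode:** $Z_1$ is arbitrary, and decoder 1 must also decode $M$.

Results in this section hold in both modes unless one is named.

**Definition 2.** A pair $(R,D)$ with $R\ge0$ is *achievable* if, for every $\epsilon>0$, there are arbitrarily long codes with $\frac1n\log|\mathcal M|\ge R-\epsilon$, error probability at most $\epsilon$, and $\frac1n\sum_i\mathbb E[d(S_i,\hat S_i)]\le D+\epsilon$. The C-D function $C(D)$ is the largest such $R$.

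The set of achievable pairs is closed. Put $\Omega=(S,T,Z_1,Z_2)$, so that the system is specified by $P_{\Omega|X}$. We call a finite-valued $V$ a *description* if $V-(X,T)-\Omega$.

### B. Capacity-Distortion Function

**Proposition 1.** *For every $P_X$ and every description $V$, the pair $(R,d^*(X,V,Z_1))$ is achievable if*
$$0\le R\le\min_{k\in\{1,2\}}\big[I(X;Z_k)-I(V;T|X,Z_k)\big] \tag{1}$$
*and $C_\infty$, defined in (6), is positive.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *If $(R,D)$ is achievable, then there are $P_{UX}$, with $U-X-\Omega$, and a description $(V_1,V_2)$ such that*
$$R\le I(U;Z_2), \tag{2}$$
$$R+I(V_1,V_2;T|X,Z_1)\le I(X;Z_1), \tag{3}$$
$$I(V_2;T|X,Z_2)+I(V_1;T|V_2,X,Z_1)\le H(X|U), \tag{4}$$
$$d^*(X,V_1,V_2,Z_1)\le D. \tag{5}$$

*Proof.* See Appendix B. ∎

Without a distortion constraint, the capacity is therefore
$$C_\infty=\max_{P_X}\min_{k\in\{1,2\}} I(X;Z_k). \tag{6}$$
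In radar mode $I(X;Z_1)=H(X)$, so $C_\infty$ is the capacity of the user's link. We assume $C_\infty>0$ and denote the set of maximizers in (6) by $\mathcal P^*$. Our main object is the least distortion at full rate,
$$D^\star=\min\{D:(C_\infty,D)\text{ is achievable}\}.$$

**Theorem 2.** *Suppose that, for every $P_X\in\mathcal P^*$, the distributions $P_{Z_2|X}(\cdot|x)$ with $P_X(x)>0$ are pairwise distinct. Let $K$ be the common part of $T$ and $Z_2$ given $X$. Then*
$$D^\star=\min\; d^*(X,V,Z_1), \tag{7}$$
*where the minimum is over $P_X\in\mathcal P^*$ and finite-valued $V$ with $V-(X,K)-\Omega$ and*
$$I(V;K|X,Z_1)\le I(X;Z_1)-C_\infty . \tag{8}$$
*In radar mode the right side of (8) equals $H(X|Z_2)$.*

*Proof.* Let $(P_X,V)$ be feasible. Since $K$ is a function of $(X,T)$, the variable $V$ is a description and $I(V;T|X,Z_1)=I(V;K|X,Z_1)$. Since $K$ is a function of $(X,Z_2)$, we have $I(V;T|X,Z_2)=0$. Proposition 1 therefore applies with $R=C_\infty$.

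Conversely, apply Theorem 1 to $(C_\infty,D^\star)$. By (2) and (3),
$$I(X;Z_2)\ge I(U;Z_2)\ge C_\infty,\qquad I(X;Z_1)\ge C_\infty .$$
Thus $P_X\in\mathcal P^*$, and $I(X;Z_k)=C_\infty$ for at least one $k$.

Suppose that $I(X;Z_1)=C_\infty$. Then (3) gives $I(V_1,V_2;T|X,Z_1)=0$. As $(V_1,V_2)$ is a description, also $I(V_1,V_2;\Omega|X,Z_1)=0$. By Lemma 1 and (5), a constant $V$ has distortion at most $D^\star$, and it satisfies (8).

Suppose instead that $I(X;Z_2)=C_\infty$. Then $I(X;Z_2|U)=0$, so all letters in the support of $P_{X|U=u}$ have the same output distribution at the user. By hypothesis this support is a single letter, so $H(X|U)=0$. Both terms on the left of (4) now vanish.

- The first term and Lemma 2 give $V_2-(X,K)-\Omega$.
- The second gives $I(V_1;\Omega|V_2,X,Z_1)=0$. Hence $d^*(X,V_2,Z_1)\le D^\star$ by Lemma 1 and (5).

Finally, (3) implies (8) for $V=V_2$. ∎

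### C. Discussion

Consider radar mode. A capacity-achieving codebook uses about $e^{nC_\infty}$ of the $e^{nH(X)}$ typical waveforms. There is room for about $e^{nH(X|Z_2)}$ such codebooks, and the radar can tell which one is in use. The choice of codebook can therefore carry a Wyner–Ziv description [17] at no cost, provided the user can predict that choice. Theorem 2 shows that no scheme does better at full rate.

The distinctness hypothesis cannot simply be dropped. If $X$ has a component that does not affect the user, that component is a private noiseless link to the radar and can carry any observation.

Below capacity, (4) limits the benefit of noisy correlation. Let $\eta\in[0,1]$ be the least constant such that $I(V;Z_2|X)\le\eta I(V;T|X)$ for all $P_X$ and all descriptions $V$. Then
$$I(V_2;T|X,Z_2)\ge(1-\eta)I(V_2;T|X)\ge(1-\eta)I(V_2;T|X,Z_1),$$
and (4) gives
$$(1-\eta)\,I(V_1,V_2;T|X,Z_1)\le H(X|U). \tag{9}$$
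In radar mode with $\eta=0$, this is the constraint in the strictly causal formula of [1, Prop. 4]. Correlation can reduce the description rate in that constraint by at most the fraction $\eta$.

### D. Special Cases

**Corollary 1.**

1. *Under the hypothesis of Theorem 2, if $K$ is a function of $X$, then $D^\star=\min_{P_X\in\mathcal P^*}d^*(X,Z_1)$. SI-T and feedback then do not improve sensing at full rate.*
2. *In radar mode, suppose that $\phi_2(Z_2)=Z_2$, that $|\mathcal Z_2|\le|\mathcal X|$, and that the uniform input is the only capacity-achieving one. Then $D^\star=d^*(Z_1,Z_2)$, evaluated at that input.*

*Proof.* In 1), every feasible $V$ is independent of $\Omega$ given $X$, so Lemma 1 applies.

In 2), uniqueness of the optimal input implies the hypothesis of Theorem 2, and $K$ is equivalent to $Z_2$ given $X$. The choice $V=Z_2$ is feasible because
$$H(Z_2|X,Z_1)\le H(Z_2|X)=H(Z_2)-C_\infty\le H(X)-C_\infty .$$
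No feasible $V$ does better, by Lemma 1. ∎

In the second case the radar senses as if it also had the user's antenna, and the user loses no rate.

**Theorem 3.** *If $T$ is a function of $(X,Z_2)$, then*
$$C(D)=\max\,\min\big\{I(X;Z_2),\ I(X;Z_1)-I(V;T|X,Z_1)\big\}, \tag{10}$$
*where the maximum is over $P_X$ and descriptions $V$ with $d^*(X,V,Z_1)\le D$. If no such choice gives a nonnegative value, $D$ is not achievable.*

*Proof.* Here $I(V;T|X,Z_2)=0$, so achievability follows from Proposition 1. The converse follows from (2), (3) and (5) with $V=(V_1,V_2)$. ∎

## IV. Gaussian Broadcast Channel

### A. Channel Model

We now find the exact value of noisy user knowledge in a Gaussian system. Let $S=W+E$, where $W\sim\mathcal N(0,1-\tau)$ and $E\sim\mathcal N(0,\tau)$ are independent and $\tau\in[0,1]$. For $Q\ge0$, let
$$Y_k=X+\sqrt Q\,S+N_k,\qquad N_k\sim\mathcal N(0,\sigma_k^2),\qquad 0<\sigma_1^2\le\sigma_2^2,$$
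with noises independent of $(W,E)$ and all these variables i.i.d. over time.

Decoder 1 observes $Z_1=Y_1$ and estimates $S$ under squared error. The user observes $Z_2=(Y_2,W)$, so $\tau$ is the mean squared error of its own measurement of the state. The transmitter sends $X_i=f_i(M,S^{i-1})$ subject to $\frac1n\sum_i\mathbb E[X_i^2]\le P$, where $P>0$. It has no feedback and does not see $W$.

### B. Capacity-Distortion Function

**Theorem 4.** *For $P_s\in[0,P]$ and $D=\sigma_1^2/(P_s+Q+\sigma_1^2)$,*
$$C(D)=\min\left\{\frac12\log\frac{P+Q+\sigma_1^2}{P_s+Q+\sigma_1^2},\ \ \frac12\log\frac{P+\tau Q+\sigma_2^2}{\tau P_s+\tau Q+\sigma_2^2}\right\}. \tag{11}$$
*Distortions below $\sigma_1^2/(P+Q+\sigma_1^2)$ are not achievable. Both statements hold whether or not decoder 1 is required to decode $M$.*

*Proof.* See Appendix C. ∎

At $P_s=0$ the two terms are the capacities of the two links. In joint mode, (11) therefore describes the entire trade-off.

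### C. Discussion

The first term of (11) is the point-to-point function of [2, Prop. 2]. The second says that only the fraction $\tau$ of the sensing power $P_s$ interferes with the user, while the remainder counts as useful signal power.

The scheme sends past states uncoded, after a rotation selected by the message. For each candidate message, the user can predict the part of this signal that comes from $W$. The prediction differs between candidates, so it acts as part of the codeword.

Two natural digital schemes, evaluated with Gaussian variables, lose more in the second term. Superposition coding as in [1] replaces $\tau P_s$ by $P_s$. The common description in (1) replaces it by $\tau P_s\sigma_2^2/\sigma_1^2$. For example, with $Q=0$, $\sigma_1^2=1$, $\sigma_2^2=100$, $\tau=0.01$, $P=1000$ and $P_s=100$, both give $0.85$ nats, whereas (11) gives $1.15$ nats.

## V. Examples

### A. Binary Symmetric Link

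Let $Z_1=X$ and $Z_2=X\oplus S$, with $S\sim\mathrm{Bern}(p)$ and $0<p<\frac12$. Let $S_T$ be $S$ flipped with probability $\delta\le\frac12$. There is no feedback, and the distortion is Hamming. Write $H_b$ for the binary entropy.

If $\delta=0$, then $K$ is equivalent to $S$ and $H(X|Z_2)=H_b(p)=H(S)$. Hence $D^\star=0$: the radar learns the state from the waveform alone, at no rate loss. For every $\delta>0$ the common part is trivial, and $D^\star=p$.

This jump concerns exactly full rate. For small $\delta$, Proposition 1 with $V=T$ still achieves distortion $\delta$ at rate $C_\infty-H_b(\delta)$.

### B. A Common Part Created by the Echo

Let $S=(S',S'')$ consist of two independent uniform bits, with $S_T=S'$ and Hamming distortion on $S'$. The radar is monostatic with $Y_1=S''$. Let $|\mathcal X|=4$ and $Z_2=(Y_2,S'\oplus S'')$, where $Y_2$ is $X$ erased independently with probability $\frac12$. The user sends no feedback.

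Here $K=S'\oplus S''$ and $C_\infty=H(X|Z_2)=\log2$. The choice $V=K$ satisfies (8) and, together with the echo, reveals $S'$. Hence $C(0)=\log2$.

On the other hand, $Z_2$ is independent of $S_T$ given $X$, as [1, Prop. 4] requires. At zero distortion its strictly causal formula imposes $H(X|U_2)\ge\log2$, and so gives at most
$$I(U_2;Z_2)=\tfrac12 I(U_2;X)\le\tfrac12\log2 .$$
The stated hypothesis is therefore insufficient in the monostatic case. By (9), the converse holds if $Z_2$ is independent of the pair $(S_T,Y_1)$ given $X$.

### C. Erasure Link with a Noisy Measurement

Theorem 1 can also be tight below capacity under noisy correlation. Let $X$ and $S=S_T$ take values in $\mathbb Z_a$, with Hamming distortion and no feedback. Let $Z_1=(X,Y_1)$ and $Z_2=(Y_2,W)$, where $S-W-Y_1$ and this triple is independent of the input. The output $Y_2$ equals $X$ with probability $q>0$ and is otherwise erased, independently of the rest. Then
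$$C(0)=\min\big\{\log a-H(S|Y_1),\ \ q\,(\log a-H(S|W))\big\}. \tag{12}$$

For achievability, send $X_i=c_i(M)+S_{i-1}$ modulo $a$ with a uniform random codebook. The channels from $c_i$ to $(X_i,Y_{1,i-1})$ and to $(Y_{2,i},W_{i-1})$ are memoryless. Their mutual informations are the two terms of (12). The radar decodes $M$ and subtracts the codeword to obtain $S^{n-1}$.

For the converse, zero distortion makes $S$ a function of $(X,V_1,V_2,Z_1)$, so (3) gives the first term. The left side of (4) equals
$$I(V_2;S|X,W)+H(S|V_2,X,Y_1)\ \ge\ I(V_2;S|X,W)+H(S|V_2,X,W)=H(S|W).$$
Then (2) gives $R\le q\,(H(X)-H(X|U))\le q\,(\log a-H(S|W))$.

## VI. Conclusion

Under the hypothesis of Theorem 2, what a transmitter can forward at full rate is a description of the common part it shares with the user. In radar mode the available description rate is the user's equivocation. Below capacity, noisy correlation also helps, and we found its exact value in a Gaussian model and at zero distortion in an erasure model. We have not determined the entire C-D function of a general discrete system, nor treated causal or noncausal SI-T.

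## Appendix A

We prove Proposition 1. First let $R>0$ be strictly below the minimum in (1). For a description,
$$I(V;T|X,Z_k)=I(V;T|X)-I(V;Z_k|X).$$
We can therefore choose $\hat R>I(V;T|X)$ such that
$$R+\hat R<I(X;Z_k)+I(V;Z_k|X),\qquad k=1,2. \tag{13}$$
We use $b$ blocks of length $n$ and small $\epsilon_2>\epsilon_1>0$. Below, $\delta\to0$ as $\epsilon_2\to0$.

*1) Codebook generation.* Independently for each block $j$, draw codewords $x_j^n(m,l)$ i.i.d. from $P_X$, for $e^{nR}$ values of $m$ and $e^{n\hat R}$ values of $l$. For each of them, draw $e^{n\hat R}$ sequences $v_j^n(l'|m,l)$ through $P_{V|X}$.

*2) Encoding.* Set $l_0=1$. In block $j$ send $x_j^n(m_j,l_{j-1})$. Afterwards choose $l_j$ so that this codeword, $v_j^n(l_j|m_j,l_{j-1})$ and $t^n(j)$ are jointly $\epsilon_1$-typical. If there is no such index, set $l_j=1$.

*3) Decoding.* Let $\mathcal L_{k,0}=\{1\}$. Let $\mathcal L_{k,j}$ be the set of $l$ for which
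$$\big(x_j^n(m_j,l_{j-1}),\ v_j^n(l|m_j,l_{j-1}),\ z_k^n(j)\big)$$
is $\epsilon_2$-typical. Decoder $k$ can form this list if its decision in block $j$ was correct. In block $j$ it seeks the unique $(m,l)$ with $l\in\mathcal L_{k,j-1}$ such that $(x_j^n(m,l),z_k^n(j))$ is $\epsilon_2$-typical. Decoder 1 then applies the optimal estimator letter by letter to the sequences $(x^n,v^n,z_1^n)$ of block $j-1$.

*4) Analysis.* By the covering and conditional typicality lemmas, the true triple $(x^n,v^n,\omega^n)$ of each block is $\epsilon_2$-typical with probability tending to one. The true indices then pass all tests.

Given the transmitted codeword, each sequence $v_j^n(l|m_j,l_{j-1})$ with fixed $l$ is independent of $z_k^n(j)$. The joint typicality lemma gives
$$\mathbb E|\mathcal L_{k,j}|\le e^{n(\hat R-I(V;Z_k|X)+\delta)}.$$
This also holds for $j=0$, since $\hat R>I(V;Z_k|X)$.

Given $m_j$ and everything before block $j$, each codeword of block $j$ that was not sent is i.i.d. and independent of $z_k^n(j)$. A wrong pair therefore passes the test with probability at most
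$$e^{nR}\,\mathbb E|\mathcal L_{k,j-1}|\,e^{-n(I(X;Z_k)-\delta)},$$
which tends to zero by (13).

Hence some sequence of codebooks has vanishing probability of all these failures. Its asymptotic distortion is at most $(1+\epsilon_2)d^*(X,V,Z_1)+d_{\max}/b$, where the last term accounts for block $b$. Closedness of the achievable set proves the claim whenever the minimum in (1) is positive.

If the minimum is zero, mix the given $(X,V)$, with weight $1-\lambda$, with an input from $\mathcal P^*$ and a constant description, with weight $\lambda$. Include the mixing variable in $V$. It is independent of $\Omega$ given $X$, so $I(V;T|X,Z_k)$ is multiplied by $1-\lambda$. By concavity of $I(X;Z_k)$, the new minimum is at least $\lambda C_\infty>0$. The distortion grows by at most $\lambda d_{\max}$. Let $\lambda\to0$. ∎

## Appendix B

We prove Theorem 1. Consider a code of length $n$ and rate $R_n$, and put $\Gamma_i=(X_i,\Omega_i)$. The joint distribution is
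$$P_M(m)\prod_{i=1}^n \mathbb 1\{x_i=f_i(m,t^{i-1})\}\,P_{\Omega|X}(\omega_i|x_i).$$
It implies
$$(M,\Gamma^{i-1})-X_i-\Omega_i,\qquad (M,\Gamma^{i-1},\Gamma_{i+1}^n)-(X_i,T_i)-\Omega_i, \tag{14}$$
$$H(\Gamma^n|M)=\sum_i H(\Omega_i|X_i). \tag{15}$$

Set $B=X^n$ in radar mode and $B=M$ in joint mode. The distinction matters because a radar that knows $X^n$ may be unable to recover $M$. By Fano's inequality, in both modes
$$H(M|Z_2^n)\le n\epsilon_n,\qquad H(B|Z_1^n)\le n\epsilon_n,$$
where $\epsilon_n\to0$ along a sequence of codes achieving $(R,D)$. Define
$$U_i=(M,Z_2^{i-1}),\qquad V_{1,i}=\Gamma^{i-1},\qquad V_{2,i}=(B,Z_2^{i-1},Z_{1,i+1}^n).$$
By (14), we have $U_i-X_i-\Omega_i$, and $(V_{1,i},V_{2,i})$ is a description.

The triple $(V_{1,i},V_{2,i},Z_{1,i})$ is equivalent to $(B,Z_1^n,\Gamma^{i-1})$ and determines $X_i$ in both modes. Hence
$$H(\Gamma^n|B,Z_1^n)=\sum_i H(\Gamma_i|V_{1,i},V_{2,i},Z_{1,i})=\sum_i H(\Omega_i|V_{1,i},V_{2,i},X_i,Z_{1,i}). \tag{16}$$

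*1) The user's rate.* We have
$$n(R_n-\epsilon_n)\le I(M;Z_2^n)\le\sum_i I(U_i;Z_{2,i}). \tag{17}$$

*2) The sum constraint.* By (15) and the two Fano bounds,
$$nR_n+\sum_iH(\Omega_i|X_i)=H(M,\Gamma^n)\le H(\Gamma^n)+n\epsilon_n\le\sum_iH(Z_{1,i})+H(\Gamma^n|B,Z_1^n)+2n\epsilon_n .$$
Substitute (16) and $H(\Omega_i|X_i)=H(Z_{1,i}|X_i)+H(\Omega_i|X_i,Z_{1,i})$. Since $T_i$ is part of $\Omega_i$, this gives
$$n(R_n-2\epsilon_n)+\sum_i I(V_{1,i},V_{2,i};T_i|X_i,Z_{1,i})\le\sum_i I(X_i;Z_{1,i}). \tag{18}$$

*3) The constraint linking the receivers.* For $k=1,2$, let
$$\Lambda_k=\sum_iH(\Gamma_i|V_{2,i},Z_{k,i})-H(\Gamma^n|B,Z_k^n).$$
Since $Z_{k,i}$ is part of $\Gamma_i$,
$$\Lambda_k=\Big[\sum_iH(\Gamma_i|V_{2,i})-H(\Gamma^n|B)\Big]+\Big[H(Z_k^n|B)-\sum_iH(Z_{k,i}|V_{2,i})\Big].$$
Put $a_i=H(Z_2^i,Z_{1,i+1}^n|B)$. Then $a_{i-1}-a_i=H(Z_{1,i}|V_{2,i})-H(Z_{2,i}|V_{2,i})$. Summing over $i$ shows that the second bracket does not depend on $k$. Thus $\Lambda_1=\Lambda_2$.

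By (16),
$$\Lambda_1=\sum_i I(V_{1,i};\Gamma_i|V_{2,i},Z_{1,i})\ge\sum_i I(V_{1,i};T_i|V_{2,i},X_i,Z_{1,i}). \tag{19}$$

To bound $\Lambda_2$, we first show that
$$\sum_iH(X_i|V_{2,i},Z_{2,i})-H(\Gamma^n|B,Z_2^n)\le\sum_iH(X_i|U_i,Z_{2,i})-H(\Gamma^n|M,Z_2^n). \tag{20}$$
In joint mode this holds because $B=M$ and $V_{2,i}$ contains $U_i$. In radar mode the first sum is zero, and (20) follows from
$$H(\Gamma^n|M,Z_2^n)\le H(X^n|M,Z_2^n)+H(\Gamma^n|X^n,Z_2^n)\le\sum_iH(X_i|U_i,Z_{2,i})+H(\Gamma^n|B,Z_2^n).$$
Next, (14) and (15) give
$$H(\Gamma^n|M,Z_2^n)=\sum_i\big[H(\Omega_i|X_i)-H(Z_{2,i}|U_i)\big]=\sum_i\big[H(\Omega_i|X_i,Z_{2,i})-I(X_i;Z_{2,i}|U_i)\big]. \tag{21}$$
In the definition of $\Lambda_2$, expand
$$H(\Gamma_i|V_{2,i},Z_{2,i})=H(X_i|V_{2,i},Z_{2,i})+H(\Omega_i|V_{2,i},X_i,Z_{2,i}).$$
Applying (20) and (21) yields
$$
\begin{aligned}
\Lambda_2&\le\sum_i\big[H(X_i|U_i,Z_{2,i})+I(X_i;Z_{2,i}|U_i)-I(V_{2,i};\Omega_i|X_i,Z_{2,i})\big]\\
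&\le\sum_i\big[H(X_i|U_i)-I(V_{2,i};T_i|X_i,Z_{2,i})\big].
\end{aligned} \tag{22}
$$
Together, (19), (22) and $\Lambda_1=\Lambda_2$ give (4) summed over $i$.

*4) Single-letter form.* Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Set
$$U=(J,U_J),\quad V_1=V_{1,J},\quad V_2=(J,V_{2,J}),\quad (X,\Omega)=(X_J,\Omega_J).$$
The required Markov chains persist. Since $J-X-\Omega$, we have $I(J;T|X,Z_k)=0$ and $I(X;Z_1|J)\le I(X;Z_1)$. Steps 1)–3) therefore give (2)–(4) for $R_n$, up to $2\epsilon_n$. The estimate $\hat S_J$ is a function of $(V_1,V_2,Z_1)$, so (5) holds with the distortion of the code.

It remains to bound the alphabets uniformly in $n$. The constraints involve only $P_{UX}$ and $P_{V_1V_2|XT}$, so these can be reduced separately.

- Replace $V_1$ by the map $z_1\mapsto h(X,V_1,V_2,z_1)$, where $h$ is the optimal estimator. This is a function of $(X,V_1,V_2)$ with at most $|\hat{\mathcal S}|^{|\mathcal Z_1|}$ values. The left sides of (3)–(5) do not increase.
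- Apply the support lemma to $V_2$, preserving $P_{XT}$ and the left sides of (3)–(5). This gives $|\mathcal V_2|\le|\mathcal X||\mathcal T|+2$.
- Apply it to $U$, preserving $P_X$, $H(X|U)$ and $H(Z_2|U)$. This gives $|\mathcal U|\le|\mathcal X|+1$.

All the quantities are continuous on the resulting compact set of distributions. A subsequential limit satisfies (2)–(5). ∎

## Appendix C

We prove Theorem 4. Put $G=P_s+Q$, $\tau_1=1$ and $\tau_2=\tau$. The two terms of (11) are
$$R_k=\frac12\log\frac{P+\tau_kQ+\sigma_k^2}{\tau_kG+\sigma_k^2},\qquad k=1,2.$$

### A. Proof of Achievability

Both decoders will recover $M$. By closedness we may assume $P_s<P$. Choose $\alpha,\beta\ge0$ with $\alpha^2+\beta^2=1$, $\alpha\sqrt G=\sqrt Q$ and $\beta\sqrt G=\sqrt{P_s}$.

*1) Encoding within a frame.* A frame has blocks $j=0,\dots,b$ of length $\ell$, with state vectors $\mathbf S_j$. It is controlled by a *key* $A=(\mathbf c_j,\mathbf O_j)_{j=1}^b$ with independent components. Here $\mathbf c_j\sim\mathcal N(\mathbf 0,(P-P_s)\mathbf I)$, and $\mathbf O_j$ is a uniformly distributed orthogonal $\ell\times\ell$ matrix.

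Set $\mathbf X_0=\mathbf 0$ and $\boldsymbol\xi_1=\mathbf S_0$. For $j=1,\dots,b$, let
$$\mathbf X_j=\mathbf c_j+\sqrt{P_s}\,\mathbf O_j\boldsymbol\xi_j,\qquad
\boldsymbol\Theta_j=\alpha\mathbf S_j+\beta\mathbf O_j\boldsymbol\xi_j,\qquad
\boldsymbol\xi_{j+1}=\beta\mathbf S_j-\alpha\mathbf O_j\boldsymbol\xi_j .$$
The input $\mathbf X_j$ depends only on the key and on states of earlier blocks. The outputs are
$$\mathbf Y_{k,j}=\mathbf c_j+\sqrt G\,\boldsymbol\Theta_j+\mathbf N_{k,j}. \tag{23}$$
For every fixed key, each step $(\mathbf S_j,\boldsymbol\xi_j)\mapsto(\boldsymbol\Theta_j,\boldsymbol\xi_{j+1})$ is orthogonal. So each $\boldsymbol\xi_j$ is $\mathcal N(\mathbf 0,\mathbf I)$, and the map
$$(\mathbf S_0,\dots,\mathbf S_b)\mapsto(\boldsymbol\Theta_1,\dots,\boldsymbol\Theta_b,\boldsymbol\xi_{b+1}) \tag{24}$$
is orthogonal. The expected energy of a frame is $b\ell P$, which is below the allowed $(b+1)\ell P$.

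*2) Information carried by the key.* Fix $k$ and write $\mathbf S_j=\mathbf W_j+\mathbf E_j$, where decoder $k$ knows $\mathbf W=(\mathbf W_0,\dots,\mathbf W_b)$ and $\mathbf E_j$ has covariance $\tau_k\mathbf I$. For $k=1$ this means $\mathbf W=\mathbf 0$. Let $\mathbf Y=(\mathbf Y_{k,1},\dots,\mathbf Y_{k,b})$. By (23) and (24),
$$h(\mathbf Y|A,\mathbf W)=\frac{b\ell}2\log2\pi e(\tau_kG+\sigma_k^2). \tag{25}$$

Define
$$\mathbf F_j=\mathbf Y_{k,j}-\sqrt Q\,\mathbf W_j=\sqrt{P_s}\,\mathbf O_j\boldsymbol\xi_j+\mathbf c_j+\sqrt Q\,\mathbf E_j+\mathbf N_{k,j}.$$
This vector is Gaussian with covariance $(P+\tau_kQ+\sigma_k^2)\mathbf I$. The tuple $(\mathbf O_j,\mathbf c_j,\mathbf E_j,\mathbf N_{k,j})$ is independent of $\boldsymbol\xi_j$, $\mathbf W$ and the earlier outputs taken together. Hence
$$h(\mathbf Y|\mathbf W)\ge\sum_{j=1}^b h(\mathbf F_j|\boldsymbol\xi_j)=\frac{b\ell}2\log2\pi e(P+\tau_kQ+\sigma_k^2)-\sum_{j=1}^bI(\mathbf F_j;\boldsymbol\xi_j). \tag{26}$$

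Given $\boldsymbol\xi_j$, the vector $\mathbf F_j$ is distributed as $\sqrt{P_s}\|\boldsymbol\xi_j\|\mathbf u$ plus independent white Gaussian noise of variance at least $\sigma_k^2$, where $\mathbf u$ is uniform on the unit sphere. Take as a reference the same distribution with $\|\boldsymbol\xi_j\|$ replaced by $\sqrt\ell$. Mutual information is at most the average divergence from any reference. By convexity of divergence, conditioning on $\mathbf u$ gives
$$I(\mathbf F_j;\boldsymbol\xi_j)\le\frac{P_s}{2\sigma_k^2}\,\mathbb E\big[(\|\boldsymbol\xi_j\|-\sqrt\ell)^2\big]\le\frac{P_s}{2\sigma_k^2}\cdot\frac{\mathbb E[(\|\boldsymbol\xi_j\|^2-\ell)^2]}{\ell}=\frac{P_s}{\sigma_k^2}.$$
Combining this with (25) and (26),
$$\frac{I(A;\mathbf Y,\mathbf W)}{(b+1)\ell}\ge\frac b{b+1}\Big(R_k-\frac{P_s}{\ell\sigma_k^2}\Big). \tag{27}$$

*3) Coding across frames.* Successive frames form a memoryless channel with input $A$ and two receivers. Assign an i.i.d. sequence of keys to each message. By the random coding theorem with an input cost, both receivers decode reliably, within the power constraint, at every rate below the smaller of the two bounds (27).

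*4) Estimation.* Given the key, (23) lets decoder 1 estimate each coordinate of $\boldsymbol\Theta_j$ with mean squared error $\sigma_1^2/(G+\sigma_1^2)=D$. It estimates $\boldsymbol\xi_{b+1}$ by zero and inverts (24). For every key, the resulting distortion is $D_b=(bD+1)/(b+1)$.

The actual estimator uses the decoded keys and clips each estimate to $[-L,L]$. Clipping is a contraction, so its root mean squared error is at most
$$\sqrt{\mathbb E[(|S|-L)_+^2]}+\sqrt{D_b}+2L\sqrt{P_e},$$
where $P_e$ is the decoding error probability. Let the number of frames grow, then $L$, and finally $\ell$ and $b$. This achieves $(\min_kR_k,D)$.

### B. Proof of Converse

We require only the user to decode. Without feedback, only the marginal channels matter. We may therefore take $Y_2=Y_1+N'$ with independent $N'\sim\mathcal N(0,\sigma_2^2-\sigma_1^2)$. Consider a code with rate $R_n$ and distortion $D_n$. Fano's inequality gives
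$$n(R_n-\epsilon_n)\le I(M;Y_2^n|W^n). \tag{28}$$
Since $X_i$ is independent of the state and noises at time $i$,
$$h(Y_1^n)\le\frac n2\log2\pi e(P+Q+\sigma_1^2),\qquad h(Y_2^n|W^n)\le\frac n2\log2\pi e(P+\tau Q+\sigma_2^2). \tag{29}$$

*1) The first term.* The message is independent of $(S^n,W^n)$, and $M-(Y_1^n,S^n)-(Y_2^n,W^n)$. Hence
$$I(M;Y_2^n|W^n)\le I(M;Y_1^n|S^n)=h(Y_1^n)-h(N_1^n)-I(S^n;Y_1^n).$$
The Gaussian rate-distortion bound gives $I(S^n;Y_1^n)\ge\frac n2\log(1/D_n)$. With (28) and (29),
$$R_n-\epsilon_n\le\frac12\log\frac{(P+Q+\sigma_1^2)D_n}{\sigma_1^2}.$$
In the limit this gives $R\le R_1$. It also excludes every $D<\sigma_1^2/(P+Q+\sigma_1^2)$.

*2) The second term.* Put $B=(M,Y_1^n)$ and define $\nu$ by $h(S^n|B)=\frac n2\log2\pi e\nu$. Then $\nu\le D_n$.

Suppose first that $0<\tau<1$. Then $W^n=(1-\tau)S^n+\tilde N^n$, where $\tilde N^n$ is i.i.d. $\mathcal N(0,\tau(1-\tau))$ and independent of $(S^n,B)$. Lemma 3 gives
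$$I(W^n;B)\le-\frac n2\log\big((1-\tau)\nu+\tau\big).$$
Since $B-S^n-W^n$ and $I(S^n;B)=-\frac n2\log\nu$,
$$I(S^n;B|W^n)=I(S^n;B)-I(W^n;B)\ge\frac n2\log\Big(1-\tau+\frac\tau{D_n}\Big). \tag{30}$$
For $\tau=0$, (30) is trivial, and for $\tau=1$ it is the rate-distortion bound.

The left side of (30) equals $h(Y_1^n|M,W^n)-h(N_1^n)$. Applying Lemma 3 to $Y_2^n=Y_1^n+N'^n$ therefore yields
$$h(Y_2^n|M,W^n)\ge\frac n2\log2\pi e\Big(\sigma_2^2+\tau\sigma_1^2\big(D_n^{-1}-1\big)\Big).$$
Combine this with (28) and (29), and note that $\sigma_1^2(D^{-1}-1)=G$. In the limit, $R\le R_2$. ∎
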